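\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\bigskip\noindent{\large\bfseries #1}\par\nopagebreak\smallskip\noindent}
\newcommand{\step}[1]{\par\medskip\noindent\textsf{#1}\par\nopagebreak\noindent}

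\title{A Sharp Criterion for the Pro-cyclicality of Historical Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A historical risk estimate is pro-cyclical when the log-ratio of next period's estimate to the present one is negatively correlated with present realized volatility. Limit theorems for a fixed model and a growing window have suggested that this happens whatever the risk measure, dispersion measure and model. Yet a regulatory window is not much longer than the memory of volatility. Is the effect still present on such a window? Can the choice of estimators reverse it?

For a large class of time-reversible volatility models, we prove that Value-at-Risk and Expected Shortfall are pro-cyclical on every window. For GARCH(1,1) processes with symmetric innovations, the sign is decided by one explicit inequality between the influence functions of the two estimators and the volatility shock. If it holds, pro-cyclicality holds on all windows beyond a length that does not depend on the parameters, and on every window when the ARCH coefficient is small. If it is strictly reversed, counter-cyclical processes exist for every large window. Gaussian innovations always satisfy the criterion. Student innovations with $\nu>4$ degrees of freedom satisfy it with the mean absolute deviation, but violate it with the variance when $\nu$ is close to $4$. We also obtain a closed-form limit for the correlation under persistent volatility.

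\bigskip\noindent\emph{AMS classification}: 60E15; 60F05; 62H20; 62M10; 91G70
\end{abstract}

\tableofcontents

\section{Introduction and Notation}

Financial institutions usually compute Value-at-Risk (VaR) and Expected Shortfall (ES) from about one year of past losses. The resulting capital is widely thought to be too high after a crisis and too low after a calm period. Br\"autigam, Dacorogna and Kratz \cite{BDK19,BDK23} turned this belief into a number: the correlation between realized volatility and the logarithm of the ratio of next year's VaR to this year's. They found it strongly negative for 11 stock indices, and attributed it both to historical estimation itself and to volatility clustering.

Br\"autigam and Kratz \cite{BK20,BK23} then asked how the effect depends on the risk measure, the dispersion measure and the model. For iid and augmented GARCH processes they proved bivariate central limit theorems (see also \cite{BK21}), and concluded in \cite{BK20} that these choices alter the strength of pro-cyclicality but never remove it. Their theorems fix the process and let the window length $n$ grow, so that consecutive windows become independent. This discards a force of the opposite sign. In a GARCH process, a large return inflates the present realized volatility and also raises the risk of the \emph{next} window. As \cite{BK20} points out, the limit is moreover a poor approximation for moderate $n$ and has no closed form.

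In this paper we determine when that opposite force can win. Our main result, Theorem~\ref{thm:main}, is a sharp criterion for GARCH(1,1) processes to be pro-cyclical uniformly in their parameters, hence for any ratio between the window and the memory of volatility. The criterion can fail for Student innovations, where changing the dispersion measure changes the sign of the effect. The failure is tied to the time asymmetry of GARCH dynamics, a feature also seen in data \cite{Zumbach}: for time-reversible volatility, Theorem~\ref{thm:rev} gives pro-cyclicality exactly, for every $n$. Theorem~\ref{thm:formula} combines the two factors of \cite{BDK19} in one formula.

Several of our tools are borrowed. Association \cite{EPW} has been applied to squared GARCH processes in \cite{Kulik,TD}. Comparing a configuration with its mirror image is an idea from statistical mechanics \cite{MMS}, and Theorem~\ref{thm:rev} may be seen as a version, for two different statistics, of reversion to the mean \cite{Samuels}. We also use Nelson's diffusion limit \cite{Nelson}, Wu's coupling bounds \cite{Wu}, and Ghosh's approach \cite{Ghosh} to Bahadur representations (for ES, see \cite{Chen}).

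The rest of this section fixes the framework. Section~\ref{sec:results} states the results, Section~\ref{sec:appl} applies them to Gaussian and Student innovations, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\head{Notation}
Window $0$ (the present) is $\{1,\dots,n\}$ and window $1$ (the future) is $\{n+1,\dots,2n\}$. The average of a sequence $(y_t)$ over window $i$ is $\av_i(y)$. The sample quantile $q_{n,i}(u)$ is the $\lceil nu\rceil$-th smallest loss in window $i$. For a random variable (rv) $Y$, we write $q_Y$ for its quantile function, $g_Y$ for its density and $\|Y\|_k$ for its $L^k$-norm. Monotonicity in several variables is meant coordinatewise.

\head{Family of Processes Considered}
The losses are $X_t=\sigma_t\eps_t$. The volatility $(\sigma_t)$ is positive and stationary, and the $\eps_t$ are iid copies of a symmetric, unbounded rv $\eps$ with no atom at $0$.

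In a \emph{reversible volatility model}, $(\sigma_t)$ is independent of $(\eps_t)$ and $\sigma_t=\Phi(h^1_t,\dots,h^k_t)$. Here $\Phi$ is measurable and nondecreasing, and $h^1,\dots,h^k$ are independent stationary real processes, each of one of the following types:
\begin{itemize}
\item[$(Mk)$] a time-reversible Markov chain such that $\Prob(h_1>y\mid h_0=x)$ is nondecreasing in $x$ for all $y$;
\item[$(Ga)$] a Gaussian process whose autocovariance is nonincreasing in the lag.
\end{itemize}
A stationary regular one-dimensional diffusion, sampled daily, is of type $(Mk)$. Indeed it is reversible \cite{Kent}, and two copies cannot cross without meeting. The family thus contains the iid model, the Heston and log-normal models without leverage, and their multi-factor versions. Type $(Ga)$ allows rough and long-memory log-volatility.

In a \emph{GARCH(1,1) model}, $\sigma_{t+1}^2=\omega+\alpha X_t^2+\beta\sigma_t^2$ with $\omega>0$. For an integer $r\ge1$ and a fixed $\delta>0$, we then assume
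\begin{itemize}
\item[$(I)$] $\E\eps^2=1$; the density $g$ of $\eps$ is continuous and positive, with $xg(x)\to0$ as $x\to\infty$; and $\E|\eps|^{2\bar r}<\infty$, where $\bar r=\max(r,2)+\delta$.
\end{itemize}
The parameters range over
\[ \Par=\{(\alpha,\beta)\in[0,\infty)^2:\ \E(\beta+\alpha\eps^2)^{r+\delta}<1\}. \]
Up to the arbitrarily small $\delta$, this is condition $(P_r)$ of \cite{BK20}. Note that $\alpha+\beta$ can be arbitrarily close to $1$ in $\Par$.

\head{Risk Measures}
Let $\pi$ be a probability measure that either has finite support in $(1/2,1)$, with smallest point $p$, or is uniform on $(p,1)$ for some $p>1/2$. The risk measure and its estimator on window $i$ are
\[ \zeta_Y=\int q_Y(u)\,\pi(\dd u),\qquad R_i=\int|q_{n,i}(u)|\,\pi(\dd u). \]
A point mass gives the VaR, and also the expectile estimator of \cite{BK20} once its quantile level is fixed. The uniform law gives the ES, and finite supports give its discrete approximations. The absolute value only serves to define $\log R_i$. By Hoeffding's inequality, it has no effect outside an event of probability at most $e^{-2n(p-1/2)^2}$.

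\head{Setup of Statistical Framework}
Dispersion is measured by the $r$-th absolute moment about the known mean $0$, that is $D=\av_0(|X|^r)$. This is the mean absolute deviation (MAD) for $r=1$ and the variance for $r=2$. Following \cite{BDK19,BK20}, we study
\[ L=\log(R_1/R_0),\qquad \Pi_n=\Cor(L,D). \]
Here $\Pi_n$ is the true correlation at window length $n$. The estimator is \emph{pro-cyclical} if $\Pi_n<0$ and \emph{counter-cyclical} if $\Pi_n>0$.

\section{Results on Pro-cyclicality}\label{sec:results}

We begin with reversible models, since the argument used for them is needed again for GARCH processes.

\subsection{Considering reversible volatility models}\label{sec:rev}

\begin{theorem}\label{thm:rev}
In a reversible volatility model, for all $n\ge1$, $x\ge0$ and $y\in\mathbb R$,
\begin{align*}
\Prob(L>x,\ D>y)&\le\Prob(L<-x,\ D>y),\\
\Prob(L>x,\ D\le y)&\ge\Prob(L<-x,\ D\le y).
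\end{align*}
If $\log R_0$ and $D$ are square integrable, then $\Pi_n<0$.
\end{theorem}

So wherever one draws the line between turbulent and calm periods, over-estimation by any given factor is at least as likely as under-estimation by that factor in turbulent periods. The reverse holds in calm ones. These two inequalities need no moment or mixing condition.

\subsection{Considering GARCH(1,1) models}\label{sec:garch}

For a symmetric integrable rv $Y$ with positive continuous density, the influence function of $\log\zeta_Y$ is
\begin{equation}\label{eq:IF}
f_Y(x)=\frac1{\zeta_Y}\int\frac{\ind_{(x>q_Y(u))}-(1-u)}{g_Y(q_Y(u))}\,\pi(\dd u).
\end{equation}
For the ES, this equals $\{(x-q_Y(p))_+-\E(Y-q_Y(p))_+\}/((1-p)\zeta_Y)$. Put $\mu=\E|\eps|^r$. The risk measure, the dispersion measure and the volatility shock are represented by the centred functions
\[ f=f_\eps,\qquad d(x)=\frac1r\Big(\frac{|x|^r}{\mu}-1\Big),\qquad s(x)=\frac{x^2-1}2 . \]
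Write $\ip{h_1}{h_2}=\E[h_1(\eps)h_2(\eps)]$. The even parts of $f,d,s$ are nonconstant and nondecreasing in $|x|$, so $\ip fd$, $\ip fs$ and $\ip ds$ are positive.

\begin{theorem}\label{thm:main}
Consider the GARCH(1,1) processes with a given innovation law satisfying $(I)$, and the condition
\begin{equation}\label{eq:crit}
\ip{d-f}{s}<\frac4{\sqrt3}\sqrt{\ip fd\,\ip ss}.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:crit} holds, there is an $N$, depending only on the law of $\eps$ and on $\pi,r,\delta$, with the following property. For every $(\alpha,\beta)\in\Par$, we have $\Pi_n<0$ for all $n\ge N$. If moreover $\alpha\le1/N$, then $\Pi_n<0$ for all $n\ge1$.
\item[(ii)] If the reverse strict inequality holds, there are $a,c>0$ such that the parameters $\alpha=a/n$, $\beta=1-(a+c)/n$ belong to $\Par$ for large $n$, and along them $\Pi_n$ converges to a strictly positive limit.
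\end{itemize}
\end{theorem}

Let us explain informally where \eqref{eq:crit} comes from. Suppose that volatility is very persistent and $a=n\alpha$. Consider a return that occurs when a fraction $x$ of the present window remains. It enters the two estimators directly, through $f$ and $d$. It also shifts the log-volatility by $\alpha s$ on that remaining fraction, and on the whole future window. Mean reversion of older shocks adds one more term. Altogether, $-\Cov(L,D)$ is proportional to
\[ \int_0^1\ip{f-a(1-x)s}{d+axs}\,\dd x+\frac{a^2}2\ip ss=\ip fd-\frac a2\ip{d-f}s+\frac{a^2}3\ip ss . \]
This is positive for all $a\ge0$ exactly under \eqref{eq:crit}. Most of the proof consists in showing that no other region of $\Par$ can produce a positive correlation.

To state the closed form, let $w_c(x)=(1-e^{-cx})/c$ for $c>0$ and $w_0(x)=x$. Set $I_0=w_c(1)$, $I_1=\int_0^1w_c$, $I_2=\int_0^1w_c^2$, and
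\begin{align*}
Q_{a,c}(f,d)&=\ip fd+a\big(I_1\ip{f+d}s-I_0^2\ip ds\big)+a^2I_2\ip ss,\\
\Sigma_{a,c}&=\ip dd+2aI_1\ip ds+a^2I_1\ip ss/c\qquad(c>0).
\end{align*}

\begin{theorem}\label{thm:formula}
Assume $(I)$. Let $(\alpha,\beta)$ depend on $n$ so that $n(1-\alpha-\beta)\to c\in(0,\infty)$, $n\alpha^2\to0$ and $n\alpha\to a\in[0,\infty]$. Then $(\alpha,\beta)\in\Par$ for large $n$. If $a<\infty$,
\begin{equation}\label{eq:formula}
\Pi_n\to-\frac{Q_{a,c}(f,d)}{\sqrt{2\,Q_{a,c}(f,f)\,\Sigma_{a,c}}}.
\end{equation}
If $a=\infty$, the limit does not depend on the risk measure, the dispersion measure or the innovations:
\begin{equation}\label{eq:univ}
\Pi_n\to-\frac1{\sqrt2}\Big(1-\frac{(1-e^{-c})^2}{2(c-1+e^{-c})}\Big)^{1/2}.
\end{equation}
\end{theorem}

For $a=0$, \eqref{eq:formula} reduces to the iid value $-\Cor(f(\eps),d(\eps))/\sqrt2$ of \cite{BK20}.

\begin{remark}
In \cite{BK20} the dispersion is centred at the sample mean. For $r=2$ this changes $D$ by $\av_0(X)^2$. That term is $O(1/n)$ in $L^2$ by Burkholder's inequality, so it is negligible against the standard deviation of $D$. Hence Theorems~\ref{thm:main}(ii) and~\ref{thm:formula} also hold for the usual sample variance.
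\end{remark}

\section{Application}\label{sec:appl}

We first evaluate the criterion for the two innovation families used in \cite{BK20}, and then discuss the size of the effect. The computations are in Appendix~\ref{app:formulas}.

\subsection{Comparing the sign of pro-cyclicality}\label{sec:sign}

For the variance we have $d=s$, and \eqref{eq:crit} becomes
\begin{equation}\label{eq:lambda}
\lambda:=\frac{\ip fs}{\ip ss}>\frac{11-4\sqrt7}3=0.1389\ldots
\end{equation}
The number $\lambda$ is the asymptotic regression slope of $\log R_0$ on $\log\sqrt D$ in the iid model. An iid quantity therefore decides the question for the whole GARCH family.

\paragraph{Gaussian Distribution}
Here $\ip fs=\ip ds=1/2$ for every $\pi$ and $r$. So \eqref{eq:crit} holds for all choices of risk and dispersion measure.

\paragraph{Student-t Distribution}
Let $\eps$ be Student with $\nu>4$ degrees of freedom, scaled to variance $1$, and let $\delta<(\nu-4)/2$. With the MAD, \eqref{eq:crit} holds for every $\nu$ and $\pi$. With the variance, denoting by $t_p$ the standard Student quantile,
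\begin{equation}\label{eq:student}
\lambda_{\rm VaR}=\frac{\nu-4}{\nu-1}\Big(1+\frac{t_p^2}\nu\Big),\qquad
\lambda_{\rm ES}=\frac{\nu-4}{\nu-3}\Big(1+\frac{t_p^2}\nu\Big).
\end{equation}
For every $\pi$, condition \eqref{eq:lambda} holds when $\nu\ge4.5$ and fails when $\nu$ is close enough to $4$. The critical $\nu$ is about $4.22$ for the VaR at $95\%$, $4.10$ for the VaR at $99\%$, and $4.05$ for the ES at $97.5\%$. The reversal can be large: for suitable $\nu,a,c$, the limit \eqref{eq:formula} is arbitrarily close to $+\sqrt{3/8}\approx0.61$.

\paragraph{Implications for the choice of risk and dispersion measure}
On one and the same process and window, the same risk estimator can thus be pro-cyclical with respect to the MAD and counter-cyclical with respect to the variance. The reason is that the variance is driven by rare returns which hardly move the present risk estimate but do raise future volatility. This supports the use of the MAD in \cite{BDK19}.

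\subsection{Size of the pro-cyclicality}

For the VaR at $99\%$ and the MAD, \cite{BDK19} reports correlations between $-0.46$ and $-0.57$ on stock indices, and stronger ones on fitted GARCH processes. The Gaussian iid value is only $-0.22$. Formula \eqref{eq:univ} gives $-0.48$, $-0.58$ and $-0.65$ for $c=1,2,4$. With $n=252$, these values of $c$ correspond to $\alpha+\beta\approx0.996$, $0.992$ and $0.984$. Persistence alone therefore produces correlations of the observed size. The comparison is only indicative, since $n\alpha^2$ need not be small in fitted models.

\section{Conclusion}\label{sec:concl}

We asked whether historical risk estimation remains pro-cyclical when the window is not long compared with the memory of volatility. In reversible volatility models it does, for every window. In GARCH(1,1) models, feedback from returns to volatility can reverse the sign, and inequality \eqref{eq:crit} says for which combinations of risk measure, dispersion measure and innovation law this happens.

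Some cases remain open. The constant $N$ comes from a compactness argument and is not explicit. We do not cover equality in \eqref{eq:crit}, windows $n<N$ when $\alpha>1/N$, or models with skewed innovations or leverage.

{\small
\begin{thebibliography}{99}
\bibitem{BDK19} Br\"autigam, M., Dacorogna, M., and Kratz, M. Pro-cyclicality of traditional risk measurements: quantifying and highlighting factors at its source. arXiv:1903.03969 (2019).
\bibitem{BDK23} Br\"autigam, M., Dacorogna, M., and Kratz, M. Pro-cyclicality beyond business cycle. \emph{Math. Finance 33} (2023), 308--341.
\bibitem{BK20} Br\"autigam, M., and Kratz, M. The impact of the choice of risk and dispersion measure on procyclicality. arXiv:2001.00529 (2020).
\bibitem{BK21} Br\"autigam, M., and Kratz, M. Joint FCLT for sample quantile and measures of dispersion for functionals of mixing processes. arXiv:2111.07650 (2021).
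\bibitem{BK23} Br\"autigam, M., and Kratz, M. How do empirical estimators of popular risk measures impact pro-cyclicality? \emph{Ann. Actuar. Sci. 17} (2023), 547--579.
\bibitem{Chen} Chen, S.~X. Nonparametric estimation of expected shortfall. \emph{J. Financ. Econom. 6} (2008), 87--107.
\bibitem{EPW} Esary, J.~D., Proschan, F., and Walkup, D.~W. Association of random variables, with applications. \emph{Ann. Math. Statist. 38} (1967), 1466--1474.
\bibitem{Ghosh} Ghosh, J.~K. A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist. 42} (1971), 1957--1961.
\bibitem{Kent} Kent, J. Time-reversible diffusions. \emph{Adv. Appl. Probab. 10} (1978), 819--835.
\bibitem{Kulik} Kulik, R. Optimal rates in the Bahadur--Kiefer representation for GARCH sequences. arXiv:math/0605283 (2006).
\bibitem{Lehmann} Lehmann, E.~L. Some concepts of dependence. \emph{Ann. Math. Statist. 37} (1966), 1137--1153.
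\bibitem{MMS} Messager, A., and Miracle-Sol\'e, S. Correlation functions and boundary conditions in the Ising ferromagnet. \emph{J. Stat. Phys. 17} (1977), 245--262.
\bibitem{Nelson} Nelson, D.~B. ARCH models as diffusion approximations. \emph{J. Econometrics 45} (1990), 7--38.
\bibitem{Pitt} Pitt, L.~D. Positively correlated normal variables are associated. \emph{Ann. Probab. 10} (1982), 496--499.
\bibitem{RU} Rockafellar, R.~T., and Uryasev, S. Conditional value-at-risk for general loss distributions. \emph{J. Bank. Finance 26} (2002), 1443--1471.
\bibitem{Samuels} Samuels, M.~L. Statistical reversion toward the mean: more universal than regression toward the mean. \emph{Amer. Statist. 45} (1991), 344--346.
\bibitem{TD} Taberner-Ortiz, M., and Denker, M. Remarks on stationary GARCH processes under heavy tail distributions. arXiv:2602.22929 (2026).
\bibitem{Wu} Wu, W.~B. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA 102} (2005), 14150--14154.
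\bibitem{Zumbach} Zumbach, G. Time reversal invariance in finance. \emph{Quant. Finance 9} (2009), 505--515.
\end{thebibliography}}

\appendix
\section*{APPENDIX}

Appendix~\ref{app:aux} establishes bounds and representations that are uniform in the GARCH parameters. Appendix~\ref{app:proofs} proves the three theorems, and Appendix~\ref{app:formulas} contains the computations for Section~\ref{sec:sign}.

We use the following classical facts. A random vector is \emph{associated} if any two square-integrable nondecreasing functions of it have nonnegative covariance.
\begin{itemize}
\item[(F1)] A single real rv is associated. Association is preserved by joining independent vectors, by nondecreasing maps and by limits in distribution \cite{EPW}.
\item[(F2)] A Gaussian vector with nonnegative covariances is associated \cite{Pitt}.
\item[(F3)] A square-integrable associated pair with zero covariance is independent \cite{Lehmann}.
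\item[(F4)] For martingale differences $y_j$ and $k\ge2$, we have $\|\sum_jy_j\|_k^2\le C_k\sum_j\|y_j\|_k^2$ (Burkholder).
\end{itemize}
We also need two properties of the estimator. Once the signs of the losses are fixed, $|q_{n,i}(u)|$ is a fixed order statistic of the $|X_t|$ over a fixed set of indices. Hence
\begin{equation}\label{eq:mono}
\text{for fixed signs, $R_i$ is nondecreasing in the $|X_t|$.}
\end{equation}
Further, $|q_{n,0}(u)|\le\av_0(|X|)/\min(u,1-u)$ and $\int_0^1|q_{n,0}(u)|\,\dd u=\av_0(|X|)$. So, with $C$ depending on $\pi$,
\begin{equation}\label{eq:dom}
\min_{1\le t\le n}|X_t|\le R_0\le C\av_0(|X|)\le CD^{1/r}.
\end{equation}

\section{Uniform bounds and representations for GARCH(1,1) models}\label{app:aux}

Assume $(I)$ and put
\[ \phi=\alpha+\beta,\quad\theta=1-\phi,\quad\xi_t=\eps_t^2,\quad\kappa=\Var(\xi_t),\quad A_t=\beta+\alpha\xi_t,\quad V_t=\sigma_t^2,\quad m=r+\delta/2. \]
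Since $\Pi_n$ does not depend on $\omega$, we take $\omega=\theta$. Then $\E V_t=1$ and $V_{t+1}=\theta+A_tV_t$, so that
\begin{equation}\label{eq:V}
V_t=\theta\sum_{j\ge0}A_{t-1}\cdots A_{t-j}=1+\alpha\sum_{j<t}\phi^{t-1-j}V_j(\xi_j-1).
\end{equation}
Let $\F_j=\sigma(\eps_t,t\le j)$ and $\Pj_j=\E[\,\cdot\mid\F_j]-\E[\,\cdot\mid\F_{j-1}]$.

Constants $C$ do not depend on $n,\alpha,\beta$ and may change from line to line. We write $\|\cdot\|_{2+}$ for the $L^b$-norm with some $b>2$. This exponent does not depend on $n,\alpha,\beta$ either, and it may be lowered finitely many times. For a continuously differentiable $\psi$ on $(0,\infty)$, let $[\psi]=\sup_x|\psi'(x)|/(x^{-1}+x^{r-1})$. Then
\begin{equation}\label{eq:lip}
|\psi(x)-\psi(y)|\le[\psi]\big(|\log x-\log y|+|x^r-y^r|\big).
\end{equation}
If $\beta\ge1/2$, then $A_t/\phi=1+(\alpha/\phi)(\xi_t-1)\ge1/2$, and Taylor's formula gives
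\begin{equation}\label{eq:taylor}
\E A_t^k\le\phi^k(1+C_k\alpha^2)\qquad\text{for every real }k\le\bar r .
\end{equation}

\subsection{Moments and dependence}

\begin{lemma}\label{lem:mom}
The following bounds hold uniformly on $\Par$.
\begin{itemize}
\item[(a)] $\alpha^2\le C\theta$, $\|A_t\|_m\le1-\theta/C$, $\|V_t\|_m\le C$, and $\E V_t^{-k}\le C_k$ for all $k>0$. If $\beta<1/2$, then $\theta\ge1/C$. If $\beta\ge1/2$, then $\E A_t^{-k}\le1+C_k\theta$.
\item[(b)] For every $\psi$,
\[ \|\av_i\psi(\sigma)-\E\psi(\sigma_1)\|_{2+}\le\frac{C[\psi]\alpha}{\theta\sqrt n},\qquad
\big\|\E[\av_1\psi(\sigma)\mid\F_n]-\E\psi(\sigma_1)\big\|_2\le\frac{C[\psi]\alpha}{n\theta^{3/2}}. \]
\end{itemize}
\end{lemma}

\begin{proof}
We fix a small $\alpha_1>0$ and proceed in three steps.

\step{Step 1: Moments}
We prove the first two bounds in three regions. On the compact closure of $\Par\cap\{\alpha\ge\alpha_1\}$, the rv $A_t$ is nondegenerate. Thus $\phi<\|A_t\|_m<\|A_t\|_{r+\delta}\le1$, and both bounds follow by continuity. If $\alpha<\alpha_1$ and $\beta<1/2$, they follow from $\|A_t\|_{\bar r}\le3/4$. If $\alpha<\alpha_1$ and $\beta\ge1/2$, dominated convergence gives, for $k\in\{m,r+\delta\}$,
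\[ \log\|A_t\|_k=\log\phi+(k-1+o(1))\frac{\kappa\alpha^2}{2\phi^2}\qquad\text{as }\alpha/\phi\to0. \]
This is negative for $k=r+\delta$, whence $\alpha^2\le C\theta$. As $1<m<r+\delta$, it also follows that $\log\|A_t\|_m\le(\log\phi)/C\le-\theta/C$.

Now \eqref{eq:V} gives $\|V_t\|_m\le\theta/(1-\|A_t\|_m)\le C$. If $\beta<1/2$, then $V_t\ge\theta\ge\max(\alpha^2/C,1/2-\alpha)\ge1/C$. If $\beta\ge1/2$, then \eqref{eq:taylor} gives $\E A_t^{-k}\le1+C_k\theta$. With $J=\lceil1/\theta\rceil$, the rv $V_t$ is at least the average of the first $J$ products in \eqref{eq:V}. By convexity, $\E V_t^{-k}\le(1+C_k\theta)^J$, which is bounded.

\step{Step 2: Influence of one innovation}
For $j<t$, let primes indicate that $\eps_j$ has been replaced by an independent copy, and let $P=A_{j+1}\cdots A_{t-1}$. Then
\begin{equation}\label{eq:couple}
V_t-V_t'=\alpha(\xi_j-\xi_j')V_jP,
\end{equation}
with independent factors. Let $b=2m/r$, so that $2<b\le\bar r$. We claim that
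\begin{equation}\label{eq:infl}
\|V_t^\gamma-(V_t')^\gamma\|_b\le C\alpha e^{-\theta(t-j)/C}\qquad\text{for }\gamma\in\{1/2,r/2\}.
\end{equation}
For $\gamma=r/2\ge1$, H\"older's inequality bounds the left side by $\gamma\|V_t-V_t'\|_m\|V_t+V_t'\|_m^{\gamma-1}$, and (a) concludes.

For $\gamma=1/2$, concavity gives $|\sigma_t-\sigma_t'|\le|A_j^{1/2}-(A_j')^{1/2}|\,(V_jP)^{1/2}$. The first factor is $O(\alpha)$ in $L^b$ if $\beta\ge1/2$ or $\alpha\ge\alpha_1$, and (a) controls the second because $b/2\le m$. In the remaining region, $|\sigma_t-\sigma'_t|\le C|V_t-V_t'|$ and $\|A_t\|_{\bar r}\le3/4$, so it suffices to take $L^{\bar r}$-norms in \eqref{eq:couple}. This proves \eqref{eq:infl}.

Since $|\log\sigma_t-\log\sigma_t'|\le|\sigma_t-\sigma_t'|(1/\sigma_t+1/\sigma_t')$, H\"older's inequality and \eqref{eq:lip} yield
\[ \|\Pj_j\psi(\sigma_t)\|_{2+}\le\|\psi(\sigma_t)-\psi(\sigma_t')\|_{2+}\le C[\psi]\alpha e^{-\theta(t-j)/C}. \]

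\step{Step 3: Summation}
Write $\psi(\sigma_t)-\E\psi(\sigma_t)=\sum_{k\ge1}\Pj_{t-k}\psi(\sigma_t)$. Applying (F4) to the sum over $t$ for each $k$, and then summing over $k$, gives the first bound in (b). For $j\le n$ we have $\|\Pj_j\av_1\psi(\sigma)\|_2\le C[\psi]\alpha e^{-\theta(n-j)/C}/(n\theta)$. Summing the squares gives the second.
\end{proof}

\subsection{Representation of the risk measure estimator}

In the next lemma all rv's except the innovations may depend on $n$, and $\av$ is the average over one window.

\begin{lemma}\label{lem:bah}
Let $R$ be the estimator computed from $Y_t=\tau_t\eps_t$, where $\tau_t>0$ is $\F_{t-1}$-measurable. Let $Y=\tau\eps$ with $\tau>0$ independent of $\eps$. Assume that $\tau_t^r,\tau^r$ are bounded in $L^{2+}$ and that $1/\tau_t,1/\tau$ are bounded in every $L^k$.
\begin{itemize}
\item[(a)] The rv $\log R$ is bounded in every $L^k$. The function $\psi_Y(x)=\E f_Y(x\eps)$ satisfies $[\psi_Y]\le C$, and $\psi_Y'$ is bounded away from $0$ on compact subsets of $(0,\infty)$, uniformly in $n$.
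\item[(b)] Suppose also that $n^{-1/2}\le\eta\to0$ and $\|\av\psi(\tau_t)-\E\psi(\tau)\|_{2+}\le C[\psi]\eta$ for all $\psi$. Then
\[ \|\log(R/\zeta_Y)\|_{2+}=O(\eta),\qquad\|\log(R/\zeta_Y)-\av f_Y(Y_t)\|_2=o(\eta). \]
\end{itemize}
\end{lemma}

\begin{proof}
Write $q_n$ for the sample quantiles of the $Y_t$.

\step{Step 1: Proof of (a)}
The positive part of $\log R$ is controlled by \eqref{eq:dom}. Let $\varrho=(p-1/2)/2$. Outside an event $H$ of probability at most $e^{-2\varrho^2n}$, fewer than $(1/2+\varrho)n$ of the $Y_t$ are negative. Then $R\ge q_n(p)\ge|Y_t|$ for at least $\varrho n$ indices $t$. Hence $\log^-R\le(1/\varrho+n\ind_H)\av\log^-|Y_t|$, which is bounded in every $L^k$ because $g$ is bounded.

By $(I)$, the function $\chi(y)=e^yg(e^y)$ is positive, bounded and uniformly continuous. Put $\psi_y(x)=\Prob(x\eps>e^y)$ and $S(y)=\Prob(Y>e^y)=\E\psi_y(\tau)$. Then
\[ x\psi_y'(x)=\chi(y-\log x),\qquad-S'(y)=e^yg_Y(e^y)=\E\chi(y-\log\tau). \]
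So $-S'$ is bounded and equicontinuous. As $\log\tau$ is tight, it is also bounded away from $0$ on compact sets. For fixed $u\in(1/2,1)$, the numbers $q_Y(u)$, $g_Y(q_Y(u))$ and $\zeta_Y$ are bounded away from $0$ and $\infty$. The claims on $\psi_Y$ now follow from \eqref{eq:IF}. For the ES, use that the derivative of $\E(x\eps-q)_+$ in $x$ is $\E[\eps\ind_{(x\eps>q)}]$.

\step{Step 2: Sample quantiles}
Let $\hat S(y)=\av\ind_{(Y_t>e^y)}$. We split $\hat S(y)-S(y)$ into the martingale average $\av(\ind_{(Y_t>e^y)}-\psi_y(\tau_t))$ and the term $\av\psi_y(\tau_t)-\E\psi_y(\tau)$. This gives $\|(\hat S-S)(y)\|_{2+}\le C\eta$ and
\[ \|(\hat S-S)(y)-(\hat S-S)(y')\|_2\le C\eta\Big(|y-y'|^{1/2}+\sup_z|\chi(y-z)-\chi(y'-z)|\Big). \]
Take $y=\log q_Y(u)$ and $Z=(\hat S-S)(y)/(\eta|S'(y)|)$, which is tight. For each fixed $x$,
\[ \hat S(y+x\eta)-(1-u)=\eta|S'(y)|\,(Z-x+o_P(1)). \]
Now $q_n(u)\le e^{y'}$ if and only if $\hat S(y')\le1-u$. Letting $x$ run over a fine finite grid, we obtain
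\begin{equation}\label{eq:ghosh}
q_n(u)/q_Y(u)=1+\eta Z+o_P(\eta).
\end{equation}
For $0<x\le1$ we have $|S(y\pm x)-S(y)|\ge x/C$. The same equivalence and Markov's inequality give, for some $b>2$,
\begin{equation}\label{eq:tail}
\Prob\big(q_n(u)/q_Y(u)\notin[e^{-x},e^x]\big)\le C(\eta/x)^b .
\end{equation}

\step{Step 3: The estimator $R$}
The same splitting, with (a), shows that $\|\av f_Y(Y_t)\|_{2+}\le C\eta$. We claim that
\begin{equation}\label{eq:Rlin}
\log(R/\zeta_Y)=\av f_Y(Y_t)+o_P(\eta),\qquad\Prob(|\log(R/\zeta_Y)|>x)\le C(\eta/x)^b\quad(0<x\le1).
\end{equation}
For finitely supported $\pi$ this follows from \eqref{eq:ghosh} and \eqref{eq:tail}.

For the ES, let $q=q_Y(p)$ and work on the event $q_n(p)/q\in[1/e,e]$, whose complement has probability $O(\eta^b)$. There $R$ is the minimum of the convex function $x\mapsto x+\av(Y_t-x)_+/(1-p)$, and it is attained at $q_n(p)$ \cite{RU}. At $q$, this function has value $\zeta_Y(1+\av f_Y(Y_t))$ and right derivative $-(\hat S-S)(\log q)/(1-p)$. By convexity,
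\[ |R-\zeta_Y(1+\av f_Y(Y_t))|\le|q_n(p)-q|\,|(\hat S-S)(\log q)|/(1-p). \]
On our event, the right side is $o_P(\eta)$ and is $O(\eta)$ in $L^{2+}$. This proves \eqref{eq:Rlin}.

Finally, let $2<b'<b$. Integrating the tail bound shows that the event $\{|\log(R/\zeta_Y)|\le1\}$ contributes $O(\eta^{b'})$ to $\E|\log(R/\zeta_Y)|^{b'}$. By (a) and H\"older's inequality, its complement contributes at most $C(\eta^b)^{b'/b}$. This is the first bound in (b). The second follows from \eqref{eq:Rlin} by uniform integrability.
\end{proof}

\section{Proofs of Section~\ref{sec:results}}\label{app:proofs}

Throughout, $B=-\Cov(L,D)$. By stationarity, $B=\E[(\log R_0-\log R_1)D]$. Pro-cyclicality means $B>0$.

\subsection{Proofs of Subsection~\ref{sec:rev}}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
For a process $y$, let $y^-=(y_n,\dots,y_1)$ and $y^+=(y_{n+1},\dots,y_{2n})$. We call $y$ \emph{reflective} if, conditionally on some $\sigma$-field $\G$, the pair $(y^-,y^+)$ is exchangeable and the vector $(y^-,-y^+)$ is associated.

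\step{Step 1: The process $|X|$ is reflective}
An iid sequence is reflective with trivial $\G$, by (F1).

Let $h$ be of type $(Mk)$, and let $\G$ be generated by the unordered pair $\{h_n,h_{n+1}\}$. By reversibility, a fair bit independent of $\G$ decides which of the two values is $h_n$. Both $h_n$ and $-h_{n+1}$ are nondecreasing in this bit. Given $(h_n,h_{n+1})$, the vectors $h^-$ and $h^+$ are independent chains with the same kernel, started at $h_n$ and $h_{n+1}$. Generate them from independent uniform sequences $U^-,U^+$ through the quantile function of the kernel, which is nondecreasing in both the state and the uniform. Then $(h^-,-h^+)$ is a nondecreasing function of the bit, $U^-$ and $-U^+$. By (F1) it is associated given $\G$, and exchangeability is clear.

Let $h$ be of type $(Ga)$, with autocovariance $c_h$. The vector $O=(h^--h^+)/2$ is centred, Gaussian and independent of $(h^-+h^+)/2$. Let the latter generate $\G$. We have
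\[ \Cov(O_i,O_j)=\tfrac12\big(c_h(|i-j|)-c_h(i+j-1)\big)\ge0, \]
so $O$ is associated by (F2). Given $\G$, the vector $(h^-,-h^+)$ is nondecreasing in $O$, and the symmetry of $O$ gives exchangeability.

By (F1), a nondecreasing function of independent reflective processes, applied at each time, is reflective. Hence $|X_t|=\Phi(h^1_t,\dots,h^k_t)|\eps_t|$ is reflective, with $\G$ depending on the $h^i$ only.

\step{Step 2: The two inequalities}
The signs of the losses are iid and independent of $|X|$ and $\G$. Let $\Psi(|X|^-,|X|^+)$ be the average over the signs of $\ind_{(L<-x)}-\ind_{(L>x)}$. By \eqref{eq:mono}, $\Psi$ is nondecreasing in $(|X|^-,-|X|^+)$. Since the estimator ignores the order of the data, $\Psi$ changes sign when its arguments are exchanged. Thus $\E[\Psi\mid\G]=0$. The rv $\ind_{(D>y)}$ is nondecreasing in $|X|^-$, so association gives $\E[\Psi\ind_{(D>y)}]\ge0$. This is the first inequality. The second follows because $\E\Psi=0$.

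\step{Step 3: Strict negativity}
As $\E[L\mid\G]=0$, we have $B=\E\Cov(\log R_0,D\mid\G)+\E\Cov(-\log R_1,D\mid\G)$. Since $D$ does not involve the signs, we may compute both covariances for fixed signs and then average. Both are nonnegative by association. Given $\G$ and the signs, $R_0$ is unbounded because $\eps$ is, while $R_0\le CD^{1/r}$; see \eqref{eq:dom}. So $R_0$ and $D$ are not conditionally independent, and the first covariance is positive by (F3).
\end{proof}

\subsection{Proofs of Subsection~\ref{sec:garch}}

We first treat the regime in which volatility is nearly constant over the two windows. This is where the criterion arises.

\begin{proposition}\label{prop:local}
Assume $(I)$. Let $n\to\infty$ and $(\alpha,\beta)\in\Par$ vary so that $n\theta\to c\in[0,\infty)$ and $n\alpha^2\to0$. With $a=n\alpha$, which need not converge,
\[ nB=r\mu\,\E[\sigma_1^r]\,\big(Q_{a,c}(f,d)+o(1+a^2)\big). \]
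If $c>0$, then also $\E\sigma_1^r\to1$ and
\[ n\Var(L)=2Q_{a,c}(f,f)+o(1+a^2),\qquad n\Var(D)=(r\mu)^2\,\Sigma_{a,c}+o(1+a^2). \]
\end{proposition}

\begin{proof}
Put $\eta=(1+a)/\sqrt n\to0$ and $v=\alpha^2/\theta\le C$. We may assume $\beta\ge1/2$. For $1\le t\le2n$, define
\[ \tau_t=\sigma_t/\sigma_1,\qquad u_t=\tau_t^2-1,\qquad z_t=\alpha\sum_{j<t}\phi^{t-1-j}s(\eps_j),\qquad\ell_t=z_t-z_1. \]
We compare the GARCH process with the linear model in which $\log\sigma_t$ is replaced by $z_t$.

\step{Step 1: Linearization of the volatility}
This step is trivial if $\alpha=0$, so let $\alpha>0$. When $v$ is below a small constant, \eqref{eq:taylor} gives $\|A_t\|_{\bar r}\le1-\theta/2$. Then \eqref{eq:V} and (F4) give
\begin{equation}\label{eq:smallv}
\|V_1\|_{\bar r}\le2,\qquad\|V_1-1\|_{\bar r}\le C\sqrt v,\qquad\|V_1-1-2z_1\|_2\le Cv.
\end{equation}
Let $M=1+1/V_1+|1/V_1-1|/\sqrt v$. Then $M$ is bounded in $L^k$ for all $k<\bar r$, $V_1M$ is bounded in $L^m$, and $\sigma_1M$ is bounded in $L^{2+}$. For small $v$ this follows from \eqref{eq:smallv} and the negative moments of $V_1$. For other $v$ it follows from $M\le C(1+1/V_1)$ and Lemma~\ref{lem:mom}(a).

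By \eqref{eq:V},
\begin{align}
u_t&=(1-\phi^{t-1})(1/V_1-1)+\alpha\sum_{j=1}^{t-1}\phi^{t-1-j}(1+u_j)(\xi_j-1),\label{eq:u}\\
2\ell_t&=-2(1-\phi^{t-1})z_1+\alpha\sum_{j=1}^{t-1}\phi^{t-1-j}(\xi_j-1).\label{eq:l}
\end{align}
Note that $\|z_1\|_{\bar r}\le C\sqrt v$ and
\begin{equation}\label{eq:drift}
(1-\phi^{t-1})\sqrt v\le2n\theta\sqrt v\le2\eta\sqrt{n\theta}.
\end{equation}
By \eqref{eq:taylor}, products of at most $2n$ factors $A_j$ are bounded in $L^{\bar r}$. Iterating $V_{t+1}=\theta+A_tV_t$ shows that the $L^{\bar r}$-norm of $1+u_j$ given $\F_0$ is at most $C(1+1/V_1)$. By \eqref{eq:u}, \eqref{eq:drift} and (F4), the $L^{\bar r}$-norm of $u_t$ given $\F_0$ is therefore at most $C\eta M$.

Let $\gamma=\max(1,r/2)$. Since $|\tau_t^r-1|\le C(|u_t|+|u_t|^\gamma)$ and $2\gamma<\bar r$, the $L^{2+}$-norm of $\tau_t^r-1$ given $\F_0$ is at most $C\eta M^\gamma$. Both $M^\gamma$ and $\sigma_1^rM^\gamma$ are bounded in $L^{2+}$. Moreover, $\tau_t^2\ge A_1\cdots A_{t-1}$ has bounded negative moments of all orders, and $|\log\tau_t|\le|u_t|(1+\tau_t^{-2})$. Hence, uniformly in $t$,
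\begin{equation}\label{eq:taubounds}
\|u_t\|_{2+}+\|\log\tau_t\|_{2+}+\|\tau_t^r-1\|_{2+}+\|\sigma_t^r-\sigma_1^r\|_{2+}+\|\ell_t\|_{2+}\le C\eta.
\end{equation}

The sums in \eqref{eq:u} and \eqref{eq:l} thus differ by $O(\eta^2)$ in $L^2$. If $c=0$, both first terms are $o(\eta)$ in $L^2$, by \eqref{eq:drift}. If $c>0$, then $v=O(\eta^2)$. In that case the first terms differ by $O(v)$ in $L^1$, by \eqref{eq:smallv} and the identity $1/V_1-1=-(V_1-1)+(V_1-1)^2/V_1$. In both cases $\max_t\|u_t-2\ell_t\|_1=o(\eta)$.

For each fixed $\psi$ with $[\psi]<\infty$, the Delta method, together with the uniform integrability provided by \eqref{eq:lip} and \eqref{eq:taubounds}, now gives
\begin{equation}\label{eq:psilin}
\max_t\|\psi(\tau_t)-\psi(1)-\psi'(1)\ell_t\|_1=o(\eta).
\end{equation}

\step{Step 2: Linearization of the estimators}
Put
\[ G_i=\log\frac{R_i}{\zeta_\eps\sigma_1},\qquad K=\av_0d(\tau_t\eps_t),\qquad\Delta=\log\tau_{n+1}, \]
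so that $D=\mu\sigma_1^r(1+rK)$. By \eqref{eq:lip} and \eqref{eq:taubounds}, Lemma~\ref{lem:bah}(b) applies with $\tau=1$. It gives $G_i=\av_if(\tau_t\eps_t)+o_P(\eta)$.

For $h\in\{f,d\}$, the function $\psi(x)=\E h(x\eps)$ satisfies $\psi(1)=0$ and $\psi'(1)=1$. The martingale differences $h(\tau_t\eps_t)-h(\eps_t)-\psi(\tau_t)$ tend to $0$ in $L^2$, uniformly in $t$. Indeed, $h$ is continuous almost everywhere and $|h(x)|\le C(1+|x|^r)$. Their average is therefore $o_P(n^{-1/2})$. With \eqref{eq:psilin}, we obtain
\begin{equation}\label{eq:lin}
G_i=F_i-z_1+o_P(\eta),\qquad K=\tilde D-z_1+o_P(\eta),\qquad\Delta=\ell_{n+1}+o_P(\eta),
\end{equation}
where $F_i=\av_i(f(\eps)+z)$ and $\tilde D=\av_0(d(\eps)+z)$.

By Lemma~\ref{lem:bah}(b) and \eqref{eq:taubounds}, $G_i$ and $\Delta$ are $O(\eta)$ in $L^{2+}$. By (F4), so is $\sigma_1^rK=\av_0(\sigma_t^rd(\eps_t))+\av_0(\sigma_t^r-\sigma_1^r)/r$.

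\step{Step 3: An exact identity}
When $c=0$, the level $\sigma_1$ may fluctuate on a scale much larger than $\eta$, so \eqref{eq:lin} cannot be inserted into $B$ directly. We first remove the level by stationarity. We have
\[ \E[\sigma_1^r\log R_0]=\E[\sigma_{n+1}^r\log R_1],\qquad\E\int_{\sigma_1}^{\sigma_{n+1}}\log(\zeta_\eps x)\,\dd(x^r)=0. \]
Hence $\E[\sigma_1^r(\log R_0-\log R_1)]=\E\int_{\sigma_1}^{\sigma_{n+1}}\log(R_1/(\zeta_\eps x))\,\dd(x^r)$. Substituting $x=\sigma_1e^y$ yields
\begin{equation}\label{eq:exact}
\frac B{r\mu}=\E\Big[\sigma_1^r\Big((G_0-G_1)K+\int_0^\Delta(G_1-y)e^{ry}\,\dd y\Big)\Big].
\end{equation}
The integral times $\sigma_1^r$ is at most $(|G_1|+|\Delta|)|\sigma_{n+1}^r-\sigma_1^r|$ in absolute value. So the rv in square brackets, divided by $\eta^2$, is uniformly integrable. By \eqref{eq:lin}, this rv equals $\sigma_1^r\Xi+o_P(\eta^2)$, where
\[ \Xi=(F_0-F_1)(\tilde D-z_1)+(F_1-z_1)\ell_{n+1}-\ell_{n+1}^2/2. \]
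The rv $\Xi$ is a function of the $\eps_t$ and $\ell_t$ for $1\le t\le2n$, and $\Xi/\eta^2$ is uniformly integrable too.

If $c>0$, then $\sigma_1^r\to1$ in $L^1$ by \eqref{eq:smallv}, so $\sigma_1^r\Xi=\Xi+o_P(\eta^2)$. If $c=0$, deleting the first term of \eqref{eq:l} changes $\Xi$ by $o(\eta^2)$ in $L^1$ and makes it independent of $\sigma_1$. In both cases,
\[ B=r\mu\,\E[\sigma_1^r]\,(\E\Xi+o(\eta^2)). \]
In the linear model, stationarity gives $\E[(F_0-F_1)z_1]=\E[F_1\ell_{n+1}]$ and $\E[z_1\ell_{n+1}]=-\E\ell_{n+1}^2/2$. Therefore $\E\Xi=\E[(F_0-F_1)\tilde D]$.

\step{Step 4: Computation in the linear model}
Both $F_0-F_1$ and $\tilde D$ are sums of centred functions of single innovations. Let $1\le j\le n$ and $x=1-j/n$. Up to $o(a)\,s$, uniformly in $j$, the term in $\eps_j$ is
\[ f+a\big(w_c(x)-I_0e^{-cx}\big)s\quad\text{in }n(F_0-F_1),\qquad d+aw_c(x)s\quad\text{in }n\tilde D. \]
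For $j\le0$ the two terms are $a\iota\phi^{-j}(1-\phi^n)s$ and $a\iota\phi^{-j}s$, where $\iota=(1-\phi^n)/(n\theta)\to I_0$. Their total contribution to $n\E\Xi$ is $a^2\iota^3\ip ss/(1+\phi)$. Innovations after time $n$ do not enter $\tilde D$. Hence
\[ n\E\Xi=\int_0^1\ip{f+a(w_c(x)-I_0e^{-cx})s}{d+aw_c(x)s}\,\dd x+\frac{a^2I_0^3}2\ip ss+o(1+a^2). \]
As $w_c'(x)=e^{-cx}$, we have $\int_0^1e^{-cx}\dd x=I_0$ and $\int_0^1e^{-cx}w_c(x)\,\dd x=I_0^2/2$. The right side is therefore $Q_{a,c}(f,d)+o(1+a^2)$.

Now let $c>0$. By \eqref{eq:lin}, $\Var(L)=2\E[(F_0-F_1)F_0]+o(\eta^2)$, and the computation above applies with $f$ in place of $d$. By \eqref{eq:smallv} and \eqref{eq:lin}, $D/\mu-1=(\sigma_1^r-1)+r\sigma_1^rK$ is $O(\eta)$ in $L^{2+}$ and equals $r\tilde D+o_P(\eta)$. Finally,
\[ n\E\tilde D^2=\int_0^1\ip{d+aw_c(x)s}{d+aw_c(x)s}\,\dd x+\frac{a^2I_0^2}{2c}\ip ss+o(1+a^2). \]
This is $\Sigma_{a,c}+o(1+a^2)$, because $w_c'=1-cw_c$ implies
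\begin{equation}\label{eq:I}
I_1-cI_2=I_0^2/2 .\qedhere
\end{equation}
\end{proof}

By concavity, $w_c(x)\ge I_0x$ on $[0,1]$. Hence $I_1\ge I_0/2$ and $I_2\ge I_0^2/3$. Since also $0<I_0\le1$ and $\ip fs,\ip ds>0$, we get
\begin{equation}\label{eq:Qlow}
Q_{a,c}(f,d)\ge\ip fd-\frac{aI_0}2\ip{d-f}s+\frac{(aI_0)^2}3\ip ss ,
\end{equation}
with equality for $c=0$. The same bound holds with $f$ in place of $d$, so $Q_{a,c}(f,f)>0$.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Since $\alpha^2=o(\theta)$, \eqref{eq:taylor} shows that $(\alpha,\beta)\in\Par$ for large $n$. Proposition~\ref{prop:local} then gives \eqref{eq:formula}. If $n\alpha\to\infty$, the quadratic terms dominate and $\Pi_n\to-\sqrt{cI_2/(2I_1)}$. By \eqref{eq:I} and $I_1=(c-1+e^{-c})/c^2$, this is \eqref{eq:univ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (ii), take $a=3\ip{d-f}s/(4\ip ss)>0$. Then
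\[ Q_{a,0}(f,d)=\ip fd-\frac{3\ip{d-f}s^2}{16\ip ss}<0. \]
By continuity, $Q_{a,c}(f,d)<0$ for small $c>0$, and Theorem~\ref{thm:formula} concludes.

If (i) fails, there is a sequence of triples $(n,\alpha,\beta)$ with $(\alpha,\beta)\in\Par$, $\max(n,1/\alpha)\to\infty$ and $B\le0$. Recall that $n\alpha^2\le Cn\theta$. After passing to a subsequence, we are thus in one of the four regimes below. In each of them we show that $B>0$ eventually along a further subsequence, which is a contradiction.

\step{Step 1: Fixed window ($n$ constant, $\alpha\to0$)}
By \eqref{eq:V}, $\theta\,\E|V_t-1|\le2\alpha$. So $V_{t+1}-V_t=\theta(1-V_t)+\alpha V_t(\xi_t-1)$ tends to $0$ in $L^1$, and $\sigma_t/\sigma_1\to1$ in probability for $1\le t\le2n$. The estimators are continuous and homogeneous, and $\sigma_1$ is independent of $\eps_1,\dots,\eps_{2n}$. Lemmas~\ref{lem:mom}(a) and~\ref{lem:bah}(a) provide uniform integrability. Hence $B-\E[\sigma_1^r]B_0\to0$, where $B_0$ is the value of $B$ for $X_t=\eps_t$. By Theorem~\ref{thm:rev}, $B_0>0$. By Lemma~\ref{lem:mom}(a), $\E\sigma_1^r\ge1/C$.

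\step{Step 2: Nearly constant volatility ($n\to\infty$, $n\theta\to c<\infty$, $n\alpha^2\to0$)}
Under \eqref{eq:crit}, the right side of \eqref{eq:Qlow} is at least $(1+a^2)/C$ for all $a\ge0$. Proposition~\ref{prop:local} gives $B>0$ eventually.

\step{Step 3: Diffusive volatility ($n\to\infty$, $n\theta\to c<\infty$, $n\kappa\alpha^2\to\varsigma^2\in(0,\infty)$)}
Here $c>0$, $n\E\log A_t\to-c-\varsigma^2/2$ and $n\Var(\log A_t)\to\varsigma^2$. Lyapunov's condition holds because $|\log A_t-\log\phi|\le2\alpha|\xi_t-1|$. So $\sum_{1\le j\le nx}\log A_j$ converges weakly to $Z(x)=\varsigma W(x)-(c+\varsigma^2/2)x$, where $W$ is a Brownian motion. The rv $\log V_1$ is tight and independent of these sums. Iterating the recursion for $V_t$, we recover Nelson's limit \cite{Nelson}: along a subsequence, $V_{1+\lfloor nx\rfloor}$ converges weakly, locally uniformly in $x\ge0$, to
\begin{equation}\label{eq:diff}
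V(x)=e^{Z(x)}V(0)+c\int_0^xe^{Z(x)-Z(y)}\,\dd y .
\end{equation}
This process solves $\dd V=c(1-V)\,\dd x+\varsigma V\dd W$ on $(0,\infty)$ and inherits stationarity. It is therefore reversible \cite{Kent}.

Given the path $V$, let $\rho_i$ be the risk measure $\zeta$ of $V(U)^{1/2}\eps$, where $U$ is uniform on $[i,i+1]$ and independent of $\eps$. Let $D_\infty=\mu\int_0^1V^{r/2}$. Consider the window averages of $\ind_{(X_t\le x)}$, $(X_t-x)_+$ and $|X_t|^r$, for fixed $x$. Replacing each summand by its conditional expectation given $\F_{t-1}$ changes them by $O_P(n^{-1/2})$. So they converge, jointly with the path, to the corresponding functionals of the law of $V(U)^{1/2}\eps$. The distribution function of that law is continuous and strictly increasing. Hence $(R_0,R_1,D)\to(\rho_0,\rho_1,D_\infty)$ in distribution. By Lemmas~\ref{lem:mom}(a) and~\ref{lem:bah}(a),
\[ B\to\E[(\log\rho_0-\log\rho_1)D_\infty]. \]

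We now reflect as in Theorem~\ref{thm:rev}. Given $V(1)$, the paths $V(1-\cdot)$ and $V(1+\cdot)$ on $[0,1]$ are independent copies of the diffusion started at $V(1)$. Our functionals ignore the direction of time, so the limit equals $\E\Cov(\log\rho_0,D_\infty\mid V(1))$.

For a fixed starting point, \eqref{eq:diff} is nondecreasing in the increments of $W$. Both $\rho_0$ and $D_\infty$ are continuous nondecreasing functionals of the path, since the quantiles involved are positive. Approximating $W$ by piecewise linear paths and using (F1), we see that $(\log\rho_0,D_\infty)$ is associated given $V(1)$. As Wiener measure has full support, the path can exceed any level on all but a small part of the interval, so $\rho_0$ is conditionally unbounded. But $\rho_0\le CD_\infty^{1/r}$, as in \eqref{eq:dom}. The pair is thus not conditionally independent, and the limit is positive by (F3).

\step{Step 4: Long windows ($n\theta\to\infty$)}
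Let $\eta=(1+\alpha/\theta)/\sqrt n$, which tends to $0$ because $\alpha^2\le C\theta$. By Lemma~\ref{lem:mom}(b) and (F4), $\|D-\E D\|_2\le C\eta$. Lemma~\ref{lem:bah} applies with $\tau_t=\sigma_t$ and $Y$ distributed as $X_1$. Thus
\[ B=\Cov(\av_0f_Y(X),D)-\Cov(\av_1f_Y(X),D)+o(\eta^2). \]
In the second covariance we may replace $\av_1f_Y(X)$ by $\E[\av_1\psi_Y(\sigma)\mid\F_n]$. By Lemma~\ref{lem:mom}(b), that covariance is $O(\eta^2/\sqrt{n\theta})=o(\eta^2)$. It remains to show that the first covariance is at least $\eta^2/C$.

The signs are independent of $|X|$, so we may replace $f_Y$ by its even part $\tilde f$. This function is nondecreasing in $|x|$, because $f_Y$ is nondecreasing and constant on $(-\infty,0]$. Then
\[ \Cov(\av_0f_Y(X),D)=\frac1{n^2}\sum_{t,t'=1}^n\sum_j\Gamma(j,t,t'),\qquad\Gamma(j,t,t')=\E\big[\Pj_j\tilde f(X_t)\,\Pj_j|X_{t'}|^r\big]. \]
Given $\F_{j-1}$, both factors are centred nondecreasing functions of $|\eps_j|$. So every $\Gamma(j,t,t')$ is nonnegative. With primes as in Lemma~\ref{lem:mom},
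\[ \Gamma(j,j,j)=\tfrac12\E\big[(\tilde f(X_j)-\tilde f(X_j'))(|X_j|^r-|X_j'|^r)\big]\ge1/C. \]
To see the bound, restrict to $\sigma_j$ in a fixed compact subset of $(0,\infty)$, $|\eps_j|$ large and $|\eps_j'|$ small. These terms contribute at least $1/(Cn)$. If $\beta<1/2$, then $\theta\ge1/C$ and we are done.

Let $\beta\ge1/2$, $J=\lceil1/\theta\rceil$ and $1\le t-j,\,t'-j\le J$. Let hats indicate that the innovations after time $j$ have been replaced by an independent copy. Then
\[ \Gamma(j,t,t')=\frac\mu2\,\E\big[(\psi_Y(\sigma_t)-\psi_Y(\sigma_t'))\,(\hat\sigma_{t'}^{\,r}-(\hat\sigma_{t'}')^r)\big], \]
and the integrand is nonnegative. The four volatilities in it have the stationary law, as does $\sigma_j$. By Lemma~\ref{lem:mom}(a), the two products $P,\hat P$ from \eqref{eq:couple} have bounded negative moments. So, with probability at least $1/2$, these five volatilities lie in $[1/C,C]$ and $P,\hat P,|\xi_j-\xi_j'|\ge1/C$. On this event, \eqref{eq:couple} and Lemma~\ref{lem:bah}(a) show that the integrand is at least $\alpha^2/C$.

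There are at least $(n-J)J^2$ such triples, and eventually $(n-J)J^2\ge n/(2\theta^2)$. They contribute at least $\alpha^2/(Cn\theta^2)$. Adding the two contributions gives the lower bound $\eta^2/C$, which completes the proof.
\end{proof}

\section{Explicit Formulas for the Examples in Section~\ref{sec:sign}}\label{app:formulas}

Let $f_u$ be the function $f$ for the VaR at level $u$, and let $q=q_\eps(u)$. By \eqref{eq:IF}, a general $f$ is the average of the $f_u$ under the probability measure $q_\eps(u)\pi(\dd u)/\zeta_\eps$.

\paragraph{The variance.} For $d=s$, condition \eqref{eq:crit} reads $1-\lambda<4\sqrt{\lambda/3}$. Equivalently, $\lambda$ exceeds the smaller root of $3\lambda^2-22\lambda+3$. This is \eqref{eq:lambda}.

\paragraph{Gaussian distribution.} We have $\E[(\eps^2-1)\ind_{(\eps>q)}]=qg(q)$ and $\E|\eps|^{r+2}=(r+1)\mu$. So $\ip{f_u}s=\ip ds=1/2$.

\paragraph{Student distribution, $r=2$.} Differentiating in $q$ confirms that $\E[(\eps^2-1)\ind_{(\eps>q)}]=qg(q)(1+q^2/(\nu-2))$. Since $q^2/(\nu-2)=t_u^2/\nu$ and $\E\eps^4=3(\nu-2)/(\nu-4)$,
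\[ \ip{f_u}s=\frac12\Big(1+\frac{t_u^2}\nu\Big),\qquad\ip ss=\frac{\nu-1}{2(\nu-4)}. \]
For a standard Student rv $T$, direct integration gives
\[ \E[T\ind_{(T>t)}]=\frac{(\nu+t^2)g_T(t)}{\nu-1},\qquad\E[T(\nu+T^2)\ind_{(T>t)}]=\frac{(\nu+t^2)^2g_T(t)}{\nu-3}. \]
These identities yield \eqref{eq:student}. They also give $\lambda\ge(\nu-4)/(\nu-1)$ for every $\pi$, so that $\lambda\ge1/7$ for $\nu\ge4.5$.

As $\nu\downarrow4$, $\ip ff$ and $\ip fs$ stay bounded while $\ip ss\to\infty$, so $\lambda\to0$. With $a=\ip ss^{-1/4}$, the right side of \eqref{eq:formula} then tends to $(I_0^2-I_1)/\sqrt{2I_2}$. This in turn tends to $\sqrt{3/8}$ as $c\to0$.

\paragraph{Student distribution, $r=1$.} From $\E|\eps|^3/\E|\eps|=2(\nu-2)/(\nu-3)$ we get $\ip ds=1/2+1/(\nu-3)$. Hence $\ip{d-f}s\le1/(\nu-3)$.

Let $H(t)=\E[T\mid T>t]$ for $t\ge0$. Its derivative is the product of the hazard rate and the mean excess at $t$. This product is at least $1/2$, because the density of the excess is bounded by the hazard rate. As $H(0)=\E|T|\le\sqrt2$, we obtain, with $t=t_u$,
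\[ \ip{f_u}d=\frac{\nu+t^2}{(\nu-1)t}\Big(\frac1{H(0)}-\frac1{H(t)}\Big)\ge\frac{\nu+t^2}{(\nu-1)(4+\sqrt2\,t)}\ge\frac1{2(\nu-1)}. \]
The square of the right side of \eqref{eq:crit} is thus at least $4/(3(\nu-4))$. This exceeds $1/(\nu-3)^2$, so \eqref{eq:crit} holds.

\end{document}
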